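\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{The Number of Representatives in Constrained Distributed Facility Location with Optional Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how many locations each group must nominate in distributed heterogeneous facility location on a line. Agents with private locations are divided into groups, each group selects some candidate locations as representatives using only its own data, and the facilities are placed at distinct representatives. When every agent needs both of two facilities, two representatives per group are known to give constant distortion under four social objectives. We show that these results do not extend to public optional preferences, where an agent pays her distance to the farthest facility that she approves. We then determine exactly how many representatives a deterministic mechanism needs for bounded distortion when the final choice among the representatives may use any information. For strategyproof mechanisms, the number is two for the Max-of-Max cost, three for the Max-of-Average and Average-of-Max costs, and four for the Average-of-Average cost. Without strategyproofness, exactly one representative is saved for each of the last two objectives. For $q$ facilities, $\Theta(q^2)$ representatives are necessary and sufficient for distortion bounded in terms of $q$, under all four objectives.
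\end{abstract}

\begin{keyword}
Facility location \sep Mechanism design \sep Distributed \sep Distortion \sep Optional preferences
\end{keyword}

\end{frontmatter}

\section{Introduction}

In facility location games, a planner places facilities according to the locations that agents report, and an agent may lie in order to bring a facility closer. Following Procaccia and Tennenholtz~\cite{PT}, one looks for strategyproof mechanisms whose outcome approximates the social optimum. Many such decisions are \emph{distributed}: each district draws up a shortlist of sites, and a central body must choose from the shortlisted ones. The worst-case loss caused by this procedure is called its \emph{distortion}~\cite{FMV,FV}.

Xu, Liu, Fang and Voudouris~\cite{XLFV} studied this procedure for two heterogeneous facilities that must occupy different candidate locations. Each group nominates two representatives, and each agent pays her distance to the farther facility. They gave strategyproof mechanisms with distortion at most $7$, $3$, $2+\sqrt5$ and $2+\sqrt5$ for the Average-of-Average, Max-of-Max, Max-of-Average and Average-of-Max costs, respectively. They also proposed extending these results to more general preferences and to more facilities.

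Every agent in their model needs both facilities, so exchanging the two facilities changes nobody's cost. The standard way to make the facilities differ is to allow \emph{optional preferences}: some residents need the school, some need the clinic, and some need both. In the centralized problem, this only changes the constants~\cite{LV}. In the distributed problem it creates a new difficulty. The site that one district wants for the school may be taken by a clinic that another district wants. A shortlist must therefore contain spare sites, chosen without knowing where the conflicts will occur. In this paper, we determine how long the shortlists must be.

\subsection{Our Results}

We consider deterministic mechanisms and public approval sets. Each group nominates at most $r$ representatives based only on its own members. In the model of~\cite{XLFV}, $r=2$ and the second step sees only the ordered pairs of representatives. Under these rules, we show that every strategyproof mechanism has infinite distortion for all four objectives (Theorem~\ref{thm:blind}).

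One may suspect that the second step merely lacks information. Our main results show that, for three of the objectives, no amount of information helps. We allow the second step to see the entire instance, provided that it chooses among the representatives, and we find the least $r$ that permits bounded distortion. Table~\ref{tab:main} gives the answer.

\begin{table}[H]\centering\small
\caption{The least number $r$ of representatives for bounded distortion with two facilities. The last two columns give the best distortion of strategyproof (SP) mechanisms at their threshold and just below it, for at most $n$ agents and $k$ groups.}\label{tab:main}
\begin{tabular}{|l|c|c|c|c|}
\hline
Social objective & $r$ without SP & $r$ with SP & With $r$ & With $r-1$\\
\hline
Average-of-Average & $3$ & $4$ & $\le53$ [Thm.~\ref{thm:AoAup}] & $\Omega(n^{1/41})$ [Thm.~\ref{thm:AoAlow}]\\
Max-of-Max & $2$ & $2$ & $\le5$ [Thm.~\ref{thm:MoMup}] & infeasible\\
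Max-of-Average & $3$ & $3$ & $\le25$ [Thm.~\ref{thm:MoAup}] & $\Theta(n)$ [Thm.~\ref{thm:MoAlow}]\\
Average-of-Max & $2$ & $3$ & $\le21$ [Thm.~\ref{thm:AoMup}] & $\Theta(k)$ [Thm.~\ref{thm:AoMlow}]\\
\hline
\end{tabular}
\end{table}

The thresholds follow a simple pattern. Averaging \emph{within} groups costs one extra representative, even if the agents are truthful. Averaging \emph{over} groups costs one extra representative only if strategyproofness is required (see Theorem~\ref{thm:nonSP}). Our strategyproof two-facility mechanisms need little information in the second step: the public data, the representatives, and a constant number of further bits per group. We have not optimized their constants.

For $q$ facilities, bounded distortion requires at least $(q+1)(q+3)/8$ representatives under each objective, even without strategyproofness (Theorem~\ref{thm:qlow}). With $q^2$ representatives, a strategyproof mechanism achieves distortion that depends only on $q$ (Theorem~\ref{thm:qup}).

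In all our lower bounds, each agent approves a single facility. They therefore also hold for the sum-variant and min-variant costs, and for costs that weight the distances by fractional preferences~\cite{Fong}.

\subsection{Related work}

We refer to Chan et al.~\cite{Chan} for a survey of mechanism design for facility location, and discuss only the closest work.

\paragraph{Heterogeneous facility location}
Optional preferences were introduced by Serafino and Ventre~\cite{SV}. The centralized version of our problem is due to Zhao et al.~\cite{Zhao}. Lotfi and Voudouris~\cite{LV} improved their ratios to $11$ for the social cost and $5$ for the maximum cost. Kanellopoulos et al.~\cite{KVZ} studied the sum-variant cost, and Kanellopoulos and Voudouris~\cite{KV} considered general metric spaces. Our mechanisms use an idea from~\cite{LV,KVZ}: the facilities are placed one after another near suitable medians, in an order fixed by the public approvals. Their analysis resembles that of greedy metric matching~\cite{KP}. Lemma~\ref{lem:hole} is the standard argument about holes in the set of outcomes available to an agent; see, e.g.,~\cite{FT}.

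\paragraph{Distributed facility location}
Distributed voting was introduced in~\cite{FMV}, and its metric version was studied in~\cite{AFV,Vou}. Tight bounds for a single facility appear in~\cite{FV,FKVZ}. The two-facility model is due to Xu et al.~\cite{XLF,XLFV}. Deligkas et al.~\cite{DKV} locate several facilities at agent positions, with one representative per group. In these papers, the number of representatives is fixed and all agents care about all facilities. Our question is closer to that of the size of composable coresets, where Mahabadi and Vuong~\cite{MV} found size thresholds for finite approximation in determinant maximization. No incentives are involved there.

\section{Preliminaries}

A set $N$ of $n$ agents is partitioned into nonempty groups $N_1,\dots,N_k$. There are $q$ facilities $F_1,\dots,F_q$, where $q=2$ unless stated otherwise. Agent $i$ has a private location $x_i\in\mathbb R$ and a public nonempty \emph{type} $P_i\subseteq\{1,\dots,q\}$, the set of facilities that she approves. Let $N^j$ be the set of agents who approve $F_j$.

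The candidate locations, or \emph{sites}, form a multiset $A=\{a_1\le\dots\le a_m\}$ with $m\ge q$. Copies of a point count as different sites. A \emph{solution} $\mathbf w=(w_1,\dots,w_q)$ assigns distinct sites to the facilities. Writing $\delta(x,y)=|x-y|$, the cost of agent $i$ is
\[
c_i(\mathbf w)=\max_{j\in P_i}\delta(x_i,w_j).
\]
The costs in~\cite{XLFV} are the special case in which every type is $\{1,2\}$.

\paragraph{Distributed Mechanism}
A mechanism with $r$ representatives is deterministic and has two steps.
\begin{itemize}
\item Step 1. Each group nominates at most $r$ sites as its representatives.
\item Step 2. The mechanism outputs a solution in which every site is a representative of some group.
\end{itemize}
Instances with one group show that $r\ge q$. Two properties are assumed in~\cite{XLFV}. In our setting, they read as follows.
\begin{itemize}
\item \textbf{P1.} The representatives of a group depend only on $A$ and on the reports and types of its members. Thus identical groups have the same representatives in all instances with the same sites.
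\item \textbf{P2.} For given $A$, the output depends only on the ordered lists of representatives.
\end{itemize}
We always assume P1. We assume P2 only in Theorem~\ref{thm:blind}; elsewhere, Step~2 may depend on the whole instance.

\paragraph{Social Objectives}
The cost of a group is either the average or the maximum of its members' costs, and the social cost is either the average or the maximum of the group costs:
\begin{align*}
AoA(\mathbf w)&=\frac1k\sum_{d}\frac1{|N_d|}\sum_{i\in N_d}c_i(\mathbf w), &
MoM(\mathbf w)&=\max_{d}\max_{i\in N_d}c_i(\mathbf w),\\
MoA(\mathbf w)&=\max_{d}\frac1{|N_d|}\sum_{i\in N_d}c_i(\mathbf w), &
AoM(\mathbf w)&=\frac1k\sum_{d}\max_{i\in N_d}c_i(\mathbf w).
\end{align*}
We write $\Phi$ for the objective under consideration. It is a monotone, positively homogeneous and subadditive function of the individual costs. The \emph{weight} $\omega(S)$ of a set $S\subseteq N$ is the value of $\Phi$ when the agents in $S$ pay $1$ and the others pay $0$. We have $\omega(N)=1$. If $S'\subseteq S$ contains at least a $\theta$ fraction of the agents of $S$ in every group, then $\omega(S')\ge\theta\,\omega(S)$.

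\paragraph{Strategyproofness and Distortion}
A mechanism is \emph{strategyproof} if no agent can ever lower her cost by changing only her own reported location. Its \emph{distortion} is the supremum of $\Phi(\mathbf w)/\Phi(\mathbf o)$ over all instances, where $\mathbf w$ is the output and $\mathbf o$ is optimal. In particular, finite distortion requires an output of cost zero whenever one exists. Bounds in terms of $n$ or $k$ refer to the instances with at most $n$ agents or at most $k$ groups.

\paragraph{Notation}
Let $t(x)$ and $s(x)$ be the nearest and second nearest sites to $x$. Ties are broken as if each $a_i$ were moved right by $i$ times an infinitesimal. Then $s(x)$ is a neighbor of $t(x)$ in the list $a_1,\dots,a_m$. Moreover, within any set of sites, the $b$ nearest to $x$ are consecutive, and they move weakly to the right as $x$ increases. All other ties are broken by a fixed order.

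\subsection{The Serial Rule}

The following rule, defined for any $q$, underlies all our mechanisms. A \emph{block} is a nonempty subset of one group, and its \emph{median} is the leftmost median of its members' reports. A \emph{committee} is a nonempty family of disjoint blocks, and its weight is the weight of their union. The \emph{center} of a committee of weight $\omega$ is the least $y$ such that the union of the blocks with median at most $y$ has weight at least $\omega/2$. The center is one of the block medians.

A \emph{schedule} is a sequence $(C_1,Q_1),\dots,(C_h,Q_h)$, chosen independently of the reports, with the following properties. The $C_\ell$ are committees with no common members. The $Q_\ell$ partition the set of facilities that somebody approves into nonempty parts. Every member $i$ of $C_\ell$ satisfies $Q_\ell\subseteq P_i\subseteq Q_1\cup\dots\cup Q_\ell$. We denote the center and the weight of $C_\ell$ by $\mu_\ell$ and $\omega_\ell$.

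\medskip
\noindent\textbf{Serial Rule.} In round $\ell=1,\dots,h$, place the facilities of $Q_\ell$ at the $|Q_\ell|$ free sites nearest to $\mu_\ell$. Finally, place any facility that nobody approves at a free representative.

\medskip
In each of our mechanisms every group nominates at least $q$ sites, so the last operation is possible. We will check separately that the sites used in the rounds are representatives.

\begin{theorem}\label{thm:SP}
The Serial Rule is strategyproof.
\end{theorem}

\begin{proof}
An agent outside all committees cannot affect any approved facility. A member $i$ of $C_\ell$ cannot affect earlier rounds and does not care about later ones. It therefore suffices to consider her distance to the farthest site chosen in round $\ell$.

Let $\mu$ and $\mu'$ be the centers when she tells the truth and when she lies. If $x_i=\mu$, the truthful choice is optimal for her. Otherwise, observe that whether the center is at most $y$ is a monotone function of the set of members who report at most $y$. If $x_i<\mu$, then $i$ already belongs to this set for all $y\in[x_i,\mu)$, so $\mu'\ge\mu$. If $x_i>\mu$, then she does not belong to it for $y=\mu$, so $\mu'\le\mu$.

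Suppose that $x_i<\mu\le\mu'$; the other case is symmetric. If the chosen sites span $[u,v]$, the distance from $x$ to the farthest one is $|x-\frac{u+v}2|+\frac{v-u}2$. Let $g(x)$ be the increase in this quantity when the center changes from $\mu$ to $\mu'$. The midpoint moves weakly to the right, so $g$ is non-increasing. Hence $g(x_i)\ge g(\mu)\ge0$.
\end{proof}

\begin{lemma}\label{lem:serial}
Let $\mathbf w$ be the output of the Serial Rule and let $\mathbf o$ be any solution. Put $e_\ell=\max_{j\in Q_\ell}\delta(\mu_\ell,o_j)$ and $\Delta_\ell=2e_\ell+\sum_{\ell'<\ell}\Delta_{\ell'}$.
\begin{itemize}
\item[(a)] We have $\omega_\ell e_\ell\le4\Phi(\mathbf o)$. If $C_\ell$ has one block, or all its blocks are single agents, then $\omega_\ell e_\ell\le2\Phi(\mathbf o)$.
\item[(b)] We have $\delta(w_j,o_{j'})\le\Delta_\ell$ for all $j,j'\in Q_\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
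(a) The blocks with median at most $\mu_\ell$ have weight at least $\omega_\ell/2$. By minimality and subadditivity, so do those with median at least $\mu_\ell$. At least half of a block lies weakly on each side of its median. Thus the members weakly on each side of $\mu_\ell$ have weight at least $\omega_\ell/4$, and at least $\omega_\ell/2$ in the two special cases. On one of the sides, all of them pay at least $e_\ell$ under $\mathbf o$.

(b) We use induction on $\ell$. For each $j\in Q_\ell$, start a walk at $o_j$. Whenever the current site is $w_{j'}$ for a facility $j'$ of an earlier round, move to $o_{j'}$. The map $w_{j'}\mapsto o_{j'}$ is injective and never leads to a starting site. The walks therefore end at distinct sites, all free before round $\ell$.

When a walk first meets a facility of round $\ell'$, skip to the site that it reaches after its last facility of that round. By induction, this jump has length at most $\Delta_{\ell'}$. Each earlier round is then used at most once. So there are $|Q_\ell|$ free sites within distance $e_\ell+\sum_{\ell'<\ell}\Delta_{\ell'}$ of $\mu_\ell$, and the chosen sites are no farther. Adding $\delta(\mu_\ell,o_{j'})\le e_\ell$ for $j'\in Q_\ell$ proves the claim.
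\end{proof}

For two facilities, $\Delta_1=2e_1$ and $\Delta_2=2e_1+2e_2$. If $Q_2=\{j\}$, the triangle inequality gives
\begin{equation}\label{eq:two}
\Phi(\mathbf w)\le\Phi(\mathbf o)+2e_1+2e_2\,\omega(N^j).
\end{equation}
The last term is absent if there is only one round.

\subsection{Two tools for lower bounds}

In both lemmas below, the sites are distinct integers. For $\sigma\ge2$, let $G_j(c,x;\sigma)$ be the group with $\sigma-1$ agents of type $\{j\}$ at $c$ and one agent of type $\{3-j\}$ at $x$.

\begin{lemma}\label{lem:forced}
Let $c$ and $u$ be distinct sites, and let $\delta(x,u)\le\varepsilon=1/(\rho+2)$. If a mechanism has ratio at most $\rho$ on the instance whose only group is $G_j(c,x;\sigma)$, then this group nominates both $c$ and $u$.
\end{lemma}

\begin{proof}
Let $\theta\in\{1,1/\sigma\}$ be the weight of one agent. Placing $F_j$ at $c$ and the other facility at $u$ costs at most $\theta\varepsilon$. Any other solution costs at least $\theta(1-\varepsilon)>\rho\theta\varepsilon$.
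\end{proof}

The next lemma shows that a blocked site forces a strategyproof mechanism to use a site that Lemma~\ref{lem:forced} does not account for.

\begin{lemma}\label{lem:hole}
Consider a strategyproof mechanism and an agent of type $\{j\}$. Fix all other reports, and let $f(x)$ be the location of $F_j$ when she reports $x$. Let $a<b$ be integers. Suppose that, on $[a,b]$, the function $f$ never equals $a$ but takes some value in $(a,b]$. Then there is an integer $p\in(a,b]$ such that $f(p-1+\varepsilon)=p$ for all $\varepsilon\in(0,1)$.
\end{lemma}

\begin{proof}
Let $p$ be the least value greater than $a$ that $f$ takes on $[a,b]$. Every other value on $[a,b]$ is at least $p+1$ or at most $a-1\le p-2$. An agent at $p-1+\varepsilon\in[a,b]$ strictly prefers $p$ to all of these, and she can obtain $p$ by some report. She must therefore obtain it by telling the truth.
\end{proof}

\section{Average-of-Average cost}

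We begin with the objective that needs the most representatives. We first prove that three are too few for a strategyproof mechanism, and then give a mechanism with four.

The lower bound uses a group in which almost everybody wants one facility at a site $c$, while a single distant agent wants the other facility. Strategyproofness can force such a group to spend two representatives on the distant agent, which leaves no spare site near $c$. We construct two such groups that want different facilities at the same site $c$.

\begin{theorem}\label{thm:AoAlow}
For the Average-of-Average cost, every strategyproof mechanism with three representatives has unbounded distortion. More precisely, its distortion is $\Omega(n^{1/41})$.
\end{theorem}

\begin{proof}
Let $\rho$ be a positive integer, and suppose that a strategyproof mechanism with three representatives has ratio at most $\rho$ on all the instances below. Set
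\[
\lambda=21\rho,\quad \sigma=\lambda^7,\quad H=4\lambda^{13},\quad K=5\rho H,\quad \varepsilon=\frac1{\rho+2},
\]
and let $A=\{0,1,\dots,H\}$. The instances have at most $K^2H+2\sigma=O(\rho^{41})$ agents, so a contradiction proves the theorem. We measure a solution by its \emph{total cost}, the sum of the group averages, which does not change any ratio.

\medskip
\noindent\textbf{(Choice of $c$)}
For a site $a>0$, let $E_j(a)=G_j(a,0;KH)$. By Lemma~\ref{lem:forced}, this group nominates $0$, $a$, and at most one more site. We say that $a$ \emph{points right} for $j$ if $E_j(a)$ has a representative greater than $a$, and that it \emph{points left} otherwise. If $a$ points right, then $E_j(a)$ has no representative in $(0,a)$.

Consider the three pairs
\[
(j,T)\in\{(2,\lambda^3),\ (1,\lambda),\ (1,\lambda^5)\},
\]
and let $J$ consist of the $7\lambda^5$ consecutive integers starting at $2\lambda^{13}$. Call $c\in J$ \emph{bad} for $(j,T)$ if none of $c\pm T$, $c\pm2T$, $c\pm3T$ points toward $c$ for $j$.

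Two bad points cannot differ by $iT$ with $2\le i\le6$. Indeed, some site between them would be at distance $T$, $2T$ or $3T$ from each, and it would point toward one of them. Hence a seven-term progression with difference $T$ contains at most two bad points. Since $T$ divides $\lambda^5$, the set $J$ splits into such progressions, so at most a $2/7$ fraction of it is bad for $(j,T)$. As $3\cdot\frac27<1$, we can fix $c\in J$ that is bad for none of the three pairs.

\medskip
\noindent\textbf{(Instances $I(x)$)}
We claim that for each of the three pairs $(j,T)$ there are a point $x$ and an integer $X$ with
\begin{equation}\label{eq:probe}
X\ge T,\qquad \delta(x,c)\le X+1\le\lambda\sigma T,
\end{equation}
such that the representatives of $G_j(c,x;\sigma)$ are $c$ and two sites at distances $X$ and $X+1$ from $c$.

Take a site $a$ that points toward $c$ for $j$, at distance $L\in\{T,2T,3T\}$ from it. Suppose first that $a>c$. Let $Z=3\rho\sigma L$ and $b=a+2Z$. Then
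\[
b-c\le7\rho\sigma L\le\lambda\sigma T\le\lambda^{13},
\]
so $b<H$. For $x\in[a,b]$, let $I(x)$ consist of $K$ copies of $E_j(a)$ and the group $G_j(c,x;\sigma)$. Let $f(x)$ be the location of $F_{3-j}$ in the output.

Consider placing $F_j$ at $a$ and $F_{3-j}$ at another site within distance $1$ of $x$. Each copy of $E_j(a)$ then has average cost at most $1/K$, and the last group has average cost at most $L$. The optimal total cost is thus at most $2L$, and that of the output is at most $2\rho L$. This has two consequences.
\begin{itemize}
\item The output places $F_j$ at $a$, since otherwise the copies of $E_j(a)$ would contribute at least $K/2>2\rho L$. Hence $f(x)\ne a$.
\item We have $\delta(f(x),x)\le2\rho\sigma L<Z$. Hence $f(a+Z)\in(a,b)$.
\end{itemize}
By Lemma~\ref{lem:hole}, there is $p\in(a,b]$ with $f(x)=p$ for $x=p-1+\varepsilon$. Since $a$ points left, $E_j(a)$ does not nominate $p$, so $G_j(c,x;\sigma)$ does. By Lemma~\ref{lem:forced}, its other two representatives are $c$ and $p-1$. Thus $X=p-1-c$ satisfies the claim.

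If $a<c$, we use the mirror image of this argument on $[a-2Z,a]$. This interval lies to the right of $0$, because $a-2Z\ge c-\lambda^{13}>0$. Since $a$ points right, the interval contains no representative of $E_j(a)$ other than $a$, as required.

\medskip
\noindent\textbf{(Instance $I^*$)}
We now choose one such group $G_j(c,x_j;\sigma)$ for each $j\in\{1,2\}$. Let $X_j$ be its integer and put $z_j=(X_j+1)/\sigma$. By~\eqref{eq:probe}, a group obtained from $(j,T)$ has $X_j\ge T$ and $z_j\le\lambda T$. For $j=2$ we use $T=\lambda^3$, so $X_2\ge\lambda^3$ and $z_2\le\lambda^4$. The choice for $j=1$ depends on $X_2$.

\smallskip
\noindent\textbf{Case 1:} $X_2\ge\lambda^7$. We use $T=\lambda^5$. Then $X_1\ge\lambda^5\ge\lambda z_2$ and $X_2\ge\lambda^7\ge\lambda z_1$.

\smallskip
\noindent\textbf{Case 2:} $X_2<\lambda^7$, and hence $z_2\le1$. We use $T=\lambda$. Then $X_1\ge\lambda\ge\lambda z_2$ and $X_2\ge\lambda^3\ge\lambda z_1$.

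\smallskip
In both cases we also have $X_j\ge\lambda$ and $X_j\ge\sigma z_j/2\ge\lambda z_j$. With $z=\max\{1,z_1,z_2\}$, it follows that $\min\{X_1,X_2\}\ge\lambda z$.

Let $I^*$ consist of these two groups. The total cost of $(c,c+1)$ is at most
\[
\frac{X_1+2}{\sigma}+\frac{(\sigma-1)+(X_2+1)}{\sigma}=1+z_1+z_2\le3z.
\]
However, every representative other than $c$ is at distance at least $\lambda z$ from $c$. Some facility is not placed at $c$, and $\sigma-1$ agents of one group want it there. The total cost of the output is therefore at least $\lambda z/2>3\rho z$, a contradiction.
\end{proof}

A fourth representative allows a group to provide a spare site for each of two medians. We call the agents of one type within a group a \emph{class}.

\medskip
\noindent\textbf{Two-Classes Mechanism}
\begin{itemize}
\item Step 1. Each group discards a smallest of its three classes, possibly an empty one. The remaining nonempty classes are its blocks. It nominates $t(\mu)$ and $s(\mu)$ for the median $\mu$ of each block.
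\item Step 2. Run the Serial Rule. Let $Q_1$ be the type whose blocks have the largest total weight, and let $C_1$ consist of these blocks. If an approved facility $F_j$ remains, let $Q_2=\{j\}$ and let $C_2$ consist of all blocks whose type contains $j$.
\end{itemize}

\begin{theorem}\label{thm:AoAup}
The Two-Classes Mechanism is strategyproof, uses four representatives, and has distortion at most $53$ for the Average-of-Average cost.
\end{theorem}

\begin{proof}
Every round uses only the two sites nearest to a block median, and these are representatives. Strategyproofness follows from Theorem~\ref{thm:SP}.

Let $\mathbf o$ be optimal. Each group keeps at least two thirds of its agents, so $\omega_1\ge2/9$ and $e_1\le18\,AoA(\mathbf o)$ by Lemma~\ref{lem:serial}. Each group also keeps at least half of its agents in $N^j$. So $\omega(N^j)\le2\omega_2$ and $e_2\,\omega(N^j)\le8\,AoA(\mathbf o)$. By~\eqref{eq:two}, the distortion is at most $1+36+16=53$.
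\end{proof}

\section{Max-of-Max cost}

For this objective, the obstacle is the information available in Step~2. We show that two representatives fail under P2, and that they suffice without it. The lower bound uses only instances with a solution of cost zero to constrain the mechanism, so it applies to all four objectives.

\begin{theorem}\label{thm:blind}
Suppose that each group nominates an ordered pair of distinct sites and that P2 holds. Then every strategyproof mechanism has infinite distortion for each of the four objectives, already with at most two groups of at most two agents.
\end{theorem}

\begin{proof}
Suppose that the distortion is finite, and let $A=\{-4,-3,\dots,4\}$. Write $[a,b]$ for the group $G_1(a,b;2)$. Write $[a,\cdot]$ and $[\cdot,b]$ for the groups that contain only its agent of type $\{1\}$ and only its agent of type $\{2\}$, respectively.

\medskip
\noindent\textbf{(Instances with one group)}
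For distinct sites $a$ and $b$, the outputs on $[a,b]$ and $[b,a]$ must be $(a,b)$ and $(b,a)$. By P2, these groups nominate the two different orderings of $\{a,b\}$. Thus every ordered pair is nominated by some group $[a,b]$. The output on $[0,\cdot]$ places $F_1$ at $0$, so this group nominates the same pair as $[0,u]$ for some site $u\ne0$. Likewise, $[\cdot,0]$ nominates the same pair as $[v,0]$ for some $v\ne0$.

\medskip
\noindent\textbf{(Instance $I_1$)}
Take the groups $[0,\cdot]$ and $[\cdot,0]$. One of the two agents does not have her facility at $0$. If she reported $1$, there would be a solution of cost zero, and her facility would be at $1$. By strategyproofness, it is at $1$ or $-1$. Hence $u$ or $v$ equals $\pm1$. Exchanging the facilities and reflecting the line if necessary, we may assume that $u=1$.

\medskip
\noindent\textbf{(Instances $I(y,z)$)}
For nonzero sites $y$ and $z$, take the groups $[0,y]$ and $[0,z]$. Let $f(y,z)\in\{0,y,z\}$ be the location of $F_2$. Step~2 cannot distinguish $[0,1]$ from $[0,\cdot]$, so $f(1,z)=z$ and $f(y,1)=y$. An agent of type $\{2\}$ at $1$ must not gain by lying, whichever group she is in. Therefore
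\[
\delta(f(y,z),1)\ge\max\{\delta(y,1),\delta(z,1)\}.
\]
This gives $f(-1,4)=4$ and $f(-3,4)=-3$. In $I(-1,4)$, the agent at $-1$ lowers her cost from $5$ to $2$ by reporting $-3$, a contradiction.
\end{proof}

For the upper bound, we distinguish four \emph{kinds} of groups. A group has kind $\{1,2\}$ if some member has type $\{1,2\}$, it has kind $\{j\}$ if all members have type $\{j\}$, and it is \emph{mixed} otherwise. A mixed group has two \emph{delegates}: its first agent of type $\{1\}$ and its first agent of type $\{2\}$, in a fixed order of the agents. Any other group has one delegate, the first agent whose type equals its kind.

\medskip
\noindent\textbf{Delegate Mechanism}
\begin{itemize}
\item Step 1. A group with one delegate, at $x$, nominates $t(x)$ and $s(x)$. A mixed group with delegates of types $\{1\}$ and $\{2\}$ at $x$ and $y$ nominates $t(x)$ and the site nearest to $y$ other than $t(x)$.
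\item Step 2. If some group is mixed or has kind $\{1,2\}$, select the delegates of the first such group. Otherwise, select the delegate of the first group of each kind that occurs. Run the Serial Rule with each selected delegate as a committee for the facilities that she approves, taking type $\{1\}$ before type $\{2\}$.
\end{itemize}

\begin{theorem}\label{thm:MoMup}
The Delegate Mechanism is strategyproof, uses two representatives, and has distortion at most $5$ for the Max-of-Max cost.
\end{theorem}

\begin{proof}
If a mixed group is selected, the output consists of its two representatives. Otherwise, the two nearest sites of each selected delegate are representatives. Theorem~\ref{thm:SP} gives strategyproofness. Each $e_\ell$ is the cost of a delegate under $\mathbf o$, so~\eqref{eq:two} yields $MoM(\mathbf w)\le5\,MoM(\mathbf o)$ for every solution $\mathbf o$.
\end{proof}

\begin{remark}\label{rem:linear}
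Every objective is at most $MoM$, while $MoM\le n\cdot MoA$ and $MoM\le k\cdot AoM$. The Delegate Mechanism thus has distortion at most $5n$ for the Max-of-Average cost and at most $5k$ for the Average-of-Max cost. This matches the lower bounds for these objectives in the next two sections, up to constant factors.
\end{remark}

\section{Max-of-Average cost}

Here two representatives are too few even for truthful agents, and the same instance works for the Average-of-Average cost. We then give a strategyproof mechanism with three.

\begin{theorem}\label{thm:MoAlow}
For even $n\ge4$, every mechanism with two representatives, strategyproof or not, has distortion at least $n/4$ for the Max-of-Average cost and at least $n/6$ for the Average-of-Average cost.
\end{theorem}

\begin{proof}
Let $\sigma=n/2$ and $A=\{0,1,\sigma\}$, and take the groups $G_1(0,\sigma;\sigma)$ and $G_2(0,\sigma;\sigma)$. If the distortion is finite, both nominate $0$ and $\sigma$ by Lemma~\ref{lem:forced}. Under either solution on these sites, all agents of one group pay $\sigma$. So the output has $MoA=\sigma$ and $AoA=\sigma/2$. Under $(0,1)$, the two group averages are less than $1$ and $2$, so $MoA<2$ and $AoA<3/2$.
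\end{proof}

The \emph{main block} of a group is a largest class. If it has type $\{j\}$, then the members of the group who approve $F_{3-j}$, if any, form the \emph{side block}.

\medskip
\noindent\textbf{Main-Block Mechanism}
\begin{itemize}
\item Step 1. Each group nominates $t(\mu)$ and $s(\mu)$, where $\mu$ is the median of its main block. If it has a side block, with median $\nu$, it also nominates the site nearest to $\nu$ other than $t(\mu)$.
\item Step 2. Run the Serial Rule with the first schedule that applies.
\begin{itemize}
\item[(i)] If some main block has type $\{1,2\}$, one such block places both facilities.
\item[(ii)] If there are main blocks of types $\{1\}$ and $\{2\}$, one of the former places $F_1$, and then one of the latter places $F_2$.
\item[(iii)] Otherwise, all main blocks have the same type $\{j\}$. Take a group with the largest fraction of agents in $N^{3-j}$. Its main block places $F_j$, and then its side block, if any, places $F_{3-j}$.
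\end{itemize}
\end{itemize}

\begin{theorem}\label{thm:MoAup}
The Main-Block Mechanism is strategyproof, uses three representatives, and has distortion at most $25$ for the Max-of-Average cost.
\end{theorem}

\begin{proof}
A main block uses only its two nearest sites. A side block acts only after the main block of its own group, so it uses the site nominated for it. Theorem~\ref{thm:SP} gives strategyproofness.

Let $\mathbf o$ be optimal. A main block has weight at least $1/3$, so $e_\ell\le6\,MoA(\mathbf o)$ whenever $C_\ell$ is a main block. By~\eqref{eq:two}, the ratio is at most $13$ in case (i) and at most $25$ in case (ii). In case (iii), if there is a second round, then $\omega_2=\omega(N^{3-j})$ and hence $e_2\,\omega(N^{3-j})\le2\,MoA(\mathbf o)$. The ratio is then at most $17$.
\end{proof}

\section{Average-of-Max cost}

This objective also needs three representatives, but now the third one is required by strategyproofness.

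\begin{theorem}\label{thm:AoMlow}
For the Average-of-Max cost, every strategyproof mechanism with two representatives has distortion at least $k-1$.
\end{theorem}

\begin{proof}
Suppose that the distortion is $\rho<k-1$. Let $A=\{-k,-k+1,\dots,k\}$ and $\varepsilon=1/(\rho+2)$.

\medskip
\noindent\textbf{(Instance $I_1$)}
The only group $E$ has a single agent, of type $\{1\}$, at $0$. It must nominate $0$, and it nominates at most one other site. By symmetry, assume that it has no positive representative.

\medskip
\noindent\textbf{(Instances $I(x)$)}
For $x\in[0,k]$, take $k-1$ copies of $E$ and the group $G_1(-1,x;2)$. Let $f(x)$ be the location of $F_2$ in the output. Placing $F_1$ at $0$ and $F_2$ at a positive site within distance $1$ of $x$ costs $1/k$. So the group costs of the output sum to at most $\rho<k-1$. This forces $F_1$ to be at $0$, and thus $f(x)\ne0$. It also forces $f(k)>0$.

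By Lemma~\ref{lem:hole}, there is a site $p\ge1$ with $f(p-1+\varepsilon)=p$. Since $E$ does not nominate $p$, the group $G_1(-1,p-1+\varepsilon;2)$ does. By Lemma~\ref{lem:forced}, it also nominates $-1$ and $p-1$. These are three different sites, a contradiction.
\end{proof}

In the matching mechanism, a group that wants only $F_2$ provides a spare site on each side of its favorite.

\medskip
\noindent\textbf{Two-Neighbors Mechanism}
\begin{itemize}
\item Step 1. A group of kind $\{1\}$ or $\{1,2\}$ with delegate at $x$ nominates $t(x)$ and $s(x)$. A group of kind $\{2\}$ with delegate at $y$ nominates $t(y)$ and its at most two neighbors in $A$. A mixed group with delegates of types $\{1\}$ and $\{2\}$ at $x$ and $y$ nominates $t(x)$, $t(y)$ and $s(y)$.
\item Step 2. Run the Serial Rule with delegates as one-agent blocks. Take a most frequent kind. If it is the mixed kind, let $Q_1=\{1\}$; otherwise, let $Q_1$ be that kind. Let $C_1$ consist of the delegates of type $Q_1$ in the groups of that kind. If an approved facility $F_j$ remains, let $Q_2=\{j\}$ and let $C_2$ consist of all delegates who approve $F_j$.
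\end{itemize}

\begin{theorem}\label{thm:AoMup}
The Two-Neighbors Mechanism is strategyproof, uses three representatives, and has distortion at most $21$ for the Average-of-Max cost.
\end{theorem}

\begin{proof}
The two nearest sites of every delegate are representatives, except possibly $s(x)$ for a delegate of type $\{1\}$ in a mixed group. That site is needed only if $F_2$ was placed at $t(x)$ in the first round. In this case $t(x)=t(y)$ for the delegate $y$ of a group of kind $\{2\}$. This group nominates the neighbors of $t(x)$, which include $s(x)$. Theorem~\ref{thm:SP} gives strategyproofness.

Let $\mathbf o$ be optimal. There are four kinds, so $\omega_1\ge1/4$ and $e_1\le8\,AoM(\mathbf o)$. Every group that meets $N^j$ has a delegate in $N^j$. So $\omega_2=\omega(N^j)$ and $e_2\,\omega(N^j)\le2\,AoM(\mathbf o)$. By~\eqref{eq:two}, the distortion is at most $1+16+4=21$.
\end{proof}

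\begin{remark}
The four mechanisms above do not need the reports in Step~2. The points $x$ with a given pair $(t(x),s(x))$ form an interval, and the intervals of the block medians determine the interval of a center. Each group has at most two blocks. For each of their medians $x$, the site $t(x)$ is a representative and $s(x)$ is one of its neighbors. Hence Step~2 can be carried out from the public data, the representatives, and $O(1)$ further bits per group.
\end{remark}

\section{Mechanisms without strategyproofness}

We now show that the last representative in Theorems~\ref{thm:AoAup} and~\ref{thm:AoMup} is needed only for incentives. Together with Theorems~\ref{thm:MoMup}, \ref{thm:MoAlow} and~\ref{thm:MoAup}, this completes Table~\ref{tab:main}.

\begin{theorem}\label{thm:nonSP}
If strategyproofness is not required, two representatives suffice for Average-of-Max distortion at most $13$, and three suffice for Average-of-Average distortion at most $57$.
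\end{theorem}

\begin{proof}
For $AoM$, use Step~1 of the Delegate Mechanism and put $(\gamma,\beta)=(1,4)$. For $AoA$, use Step~1 of the Main-Block Mechanism and put $(\gamma,\beta)=(6,16)$. In Step~2, output the best solution made of representatives.

Let $\mathbf o$ be optimal and let $z_d$ be the cost of group $d$ under $\mathbf o$. It suffices to find a solution $\mathbf w$ made of representatives under which every group $g$ pays at most $(1+4\gamma+2\beta)z_g$.

Consider group $d$ as an instance on its own. Let $\varphi_d(j)$ be the weight of its agents in $N^j$ in this instance. Let $\mathbf y^d$ be the output of the Delegate or Main-Block Mechanism on it, as appropriate, so that $\mathbf y^d$ consists of representatives of $d$. The proofs of Theorems~\ref{thm:MoMup} and~\ref{thm:MoAup} apply to any comparison solution. They give $e_1\le\gamma z_d$. If $Q_2=\{j\}$, they give $e_2\le z_d$ and $e_2\le2z_d/\varphi_d(j)$, respectively. By Lemma~\ref{lem:serial}(b),
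\begin{equation}\label{eq:local}
\delta(y^d_j,o_j)\le\beta z_d/\varphi_d(j)\qquad\text{whenever }\varphi_d(j)>0.
\end{equation}

Now let $d$ minimize $z_d$. Suppose that $\mathbf y^d$ places both facilities in one round, or that the objective is $AoM$ and $d$ is mixed. Then each facility of $\mathbf y^d$ is within $\beta z_d$ of its location in $\mathbf o$, and we take $\mathbf w=\mathbf y^d$.

Otherwise, the first round places a single facility, say $F_1$, and $d$ nominates both $t(\mu)$ and $s(\mu)$ for the center $\mu$ of this round. We have $\delta(\mu,o_1)\le\gamma z_d$. Set $w_1=t(\mu)$, so that $\delta(w_1,o_1)\le2\gamma z_d$. If nobody approves $F_2$, set $w_2=s(\mu)$ and we are done. If somebody does, let $d'$ minimize $z_{d'}/\varphi_{d'}(2)$ among the groups with $\varphi_{d'}(2)>0$, and let $\eta\ge z_d$ be the minimum.

\smallskip
\noindent\textbf{Case 1:} $y_2^{d'}\ne w_1$. Set $w_2=y_2^{d'}$. By~\eqref{eq:local}, $\delta(w_2,o_2)\le\beta\eta$.

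\smallskip
\noindent\textbf{Case 2:} $y_2^{d'}=w_1$. By~\eqref{eq:local}, both $o_1$ and $o_2$ are within $(\gamma+\beta)\eta$ of $\mu$, and hence so is $s(\mu)$. Set $w_2=s(\mu)$. Then $\delta(w_2,o_2)\le2(\gamma+\beta)\eta$.

\smallskip
In both cases, group $g$ pays at most
\[
z_g+2\gamma z_d+2(\gamma+\beta)\eta\,\varphi_g(2)\le(1+4\gamma+2\beta)z_g.\qedhere
\]
\end{proof}

\section{More than two facilities}

With $q$ facilities, a group may be interested in about $q/2$ different places, and the other groups may want about $q/2$ facilities at any one of them. We show that this makes the number of representatives quadratic.

\begin{theorem}\label{thm:qlow}
For $q\ge2$ facilities and each of the four objectives, every mechanism with fewer than $(q+1)(q+3)/8$ representatives, strategyproof or not, has unbounded distortion.
\end{theorem}

\begin{proof}
Suppose that the distortion is $\rho<\infty$, and fix $\Lambda>\rho q^2$. Let $g=\lfloor q/2\rfloor+1$ and $p=q-g+1$. Put $b_\ell=\ell\Lambda^{p+2}$, and take the $gp\ge q$ sites $b_\ell+\Lambda^u$ with $1\le\ell\le g$ and $1\le u\le p$. For an injection $\pi:\{1,\dots,g\}\to\{1,\dots,q\}$, let $G_\pi$ be the group with one agent of type $\{\pi(\ell)\}$ at each $b_\ell$.

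Fix $\ell$, $u$, and all values of $\pi$ except $\pi(\ell)$. There are $p$ ways to complete $\pi$. We claim that at most $u-1$ of the resulting groups fail to nominate $b_\ell+\Lambda^u$. Otherwise, form an instance from $u$ groups that fail to do so. Its agents at $b_\ell$ approve $u$ different facilities. At each other point $b_{\ell'}$, all agents approve one facility that is approved nowhere else. So there is a solution in which everybody pays at most $\Lambda^u$. But fewer than $u$ representatives are at distance less than $\Lambda^{u+1}$ from $b_\ell$, so some agent pays at least $\Lambda^{u+1}$ in the output. Her weight is at least $1/(ug)\ge1/q^2$. The ratio is then at least $\Lambda/q^2>\rho$, which proves the claim.

For a uniformly random $\pi$, the group $G_\pi$ therefore nominates $b_\ell+\Lambda^u$ with probability at least $(p-u+1)/p$. Its expected number of representatives is at least
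\[
g\sum_{u=1}^p\frac{p-u+1}{p}=\frac{g(p+1)}2\ge\frac{(q+1)(q+3)}8.\qedhere
\]
\end{proof}

\noindent\textbf{Largest-Classes Mechanism}
\begin{itemize}
\item Step 1. For each facility approved in a group, the group keeps as a block a largest class that approves it. For each of these at most $q$ blocks, it nominates the $q$ sites nearest to the median.
\item Step 2. The blocks of each type form a committee. Sort the committees by non-increasing weight. Assign to each the facilities of its type that belong to no earlier type, and omit those that receive none. Run the Serial Rule.
\end{itemize}

\begin{theorem}\label{thm:qup}
For each of the four objectives, the Largest-Classes Mechanism with the corresponding weights is strategyproof, uses $q^2$ representatives, and has distortion at most $1+q\,8^q$.
\end{theorem}

\begin{proof}
At most $q-|Q_\ell|$ sites are occupied before round $\ell$. The round thus uses only the $q$ sites nearest to $\mu_\ell$, which are representatives. Theorem~\ref{thm:SP} gives strategyproofness.

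Let $\mathbf o$ be optimal. Since the weights are non-increasing, Lemma~\ref{lem:serial}(a) gives
\[
\omega_\ell\Delta_\ell\le8\Phi(\mathbf o)+\sum_{\ell'<\ell}\omega_{\ell'}\Delta_{\ell'},
\]
and hence $\omega_\ell\Delta_\ell\le2^{\ell+2}\Phi(\mathbf o)$ by induction. Let $j\in Q_\ell$. There are $2^{q-1}$ types that contain $j$, so each group keeps at least a $2^{1-q}$ fraction of its agents in $N^j$. The committee of each such type has weight at most $\omega_\ell$. Therefore $\omega(N^j)\le4^{q-1}\omega_\ell$. By Lemma~\ref{lem:serial}(b),
\[
\Phi(\mathbf w)\le\Phi(\mathbf o)+\sum_{\ell}\sum_{j\in Q_\ell}\omega(N^j)\Delta_\ell\le\bigl(1+q\,4^{q-1}2^{q+2}\bigr)\Phi(\mathbf o).\qedhere
\]
\end{proof}

\section{Conclusions and Future Work}

We determined how many representatives deterministic distributed mechanisms need for bounded distortion with two facilities and public optional preferences, both with and without strategyproofness. Several questions remain open. First, we do not know the best distortion at each threshold, nor the true growth rate in Theorem~\ref{thm:AoAlow}. Second, for $q$ facilities our bounds on the number of representatives differ by a factor of about eight, and our distortion bound is exponential in $q$. Third, the proofs of Theorems~\ref{thm:AoAlow} and~\ref{thm:AoMlow} rely on determinism, so it is natural to ask whether randomization saves the representative that is spent on incentives.

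\end{document}
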